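\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm,enumerate}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\def\bR{\mathbb{R}}
\def\bN{\mathbb{N}}
\def\cB{\mathcal{B}}
\def\bff{{\bm f}}
\def\bfg{{\bm g}}
\def\bfu{{\bm u}}
\def\bfA{{\bm A}}
\def\bfS{{\bm S}}
\def\bfalpha{{\bm\alpha}}
\def\diag{\mathrm{diag}}
\def\intB{\mathrm{int}\,\cB}

\begin{document}

\title{A Short Convergence Proof for the Ordered-Subsets Algorithm with Subiteration-Dependent Preconditioners in PET Image Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the convergence of block sequential regularized expectation maximization (BSREM) with subiteration-dependent preconditioners (SDPs), an algorithm for positron emission tomography (PET) due to Guo et al. Their proof shows that the objective values converge, extracts a cluster point, and verifies its optimality by a case analysis at the boundary of the feasible box. We replace these steps by one estimate, obtained from the mean value theorem, for a Bregman distance to the minimizer. The resulting proof is short and self-contained, and it gives the full theorem under fewer assumptions. Specifically, it needs no second derivatives, no Lipschitz continuity of the gradients, no square summability of the relaxation parameters, and no summability condition on the preconditioners.
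\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{enalized} likelihood reconstruction in positron emission tomography (PET) leads to large convex problems with nonnegativity constraints. Ordered-subsets methods \cite{HL} make them affordable by using part of the data in each update, and a diminishing relaxation parameter removes the limit cycles that this creates. The row-action maximum likelihood algorithm (RAMLA) \cite{BD} and block sequential regularized expectation maximization (BSREM) \cite{DY} are of this type. Ahn and Fessler \cite{AF} proved global convergence for a modified BSREM, and Helou Neto and De Pierro \cite{HD} analyzed RAMLA with relaxation parameters that vary within an iteration. Guo et al.\ \cite{Guo} accelerated the modified BSREM by subiteration-dependent preconditioners (SDPs). Their main result \cite[Theorem 7]{Guo} is the global convergence of the resulting SDP-BSREM algorithm.

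Following \cite{AF}, the proof in \cite{Guo} measures progress by the objective function $\Phi$. This leads to a cluster point satisfying $\bfS(\bff)\nabla\Phi(\bff)={\bm0}$, where $\bfS$ is the preconditioner. However, $\bfS$ is singular on the boundary of the feasible set, so the equation does not imply optimality. For example, the zero image always solves it. (The brief argument for a related algorithm in \cite[Corollary V.7]{SAEM} takes this equation to be sufficient, and so leaves the difficulty untreated.) Excluding such spurious points is the hardest part of \cite{Guo}.

Another measure of progress is well established in convex optimization. Eggermont \cite{Egg} analyzed multiplicative algorithms through the Kullback--Leibler divergence, and distances of Bregman type underlie mirror descent, including its ordered-subsets version \cite{BMN}. Closest to our argument is the work of Alvarez, Bolte and Brahic \cite{ABB}. They showed that the Bregman distance to a minimizer decreases along a convex gradient flow preconditioned by an inverse Hessian. Bomze et al.\ \cite{HBA} studied explicit discretizations of these flows, with full gradients and a line search.

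In this paper, we apply the Lyapunov function of \cite{ABB} directly to SDP-BSREM. Its derivative can be unbounded near the boundary, which seems to obstruct a uniform estimate of the discretization error. However, each subiteration moves a voxel value by a vanishing fraction of its distance to the boundary. The singularity therefore enters only through a ratio that tends to one. The proof then ends with the classical argument for subgradient methods with divergent step-size series \cite[Ch.~2]{Shor}, whose mirror descent counterpart appears in \cite{Zhou}. Neither the Lyapunov function nor this last step is new. Our contribution is the estimate that makes them apply to SDP-BSREM, for which we know of no earlier proof along these lines.

The paper has five sections. Section II recalls the model and the algorithm. Section III contains the entire convergence proof, followed by its application to the four SDPs of \cite{Guo}. Section IV compares the proof and its hypotheses with the original ones, and section V concludes. An appendix checks the hypotheses for the PET objective.

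\section{Methodology}

\subsection{Regularized PET Image Reconstruction Model}

Write $\bN_n:=\{1,\dots,n\}$ and $\partial_j:=\partial/\partial f_j$. Given $U>0$ and differentiable functions $\Phi_1,\dots,\Phi_M$ on the box $\cB:=[0,U]^q$, we seek the minimizer over $\cB$ of
\[
\Phi:=\Phi_1+\dots+\Phi_M .
\]
The main theorem concerns this general problem.

In PET, one has a nonnegative $p\times q$ system matrix $\bfA$, nonnegative data $\bfg\in\bR^p$, background means $\gamma_m>0$, and a partition $I_1,\dots,I_M$ of $\bN_p$. The subset objectives are
\begin{equation}\label{eq:pet}
\Phi_i(\bff)=\sum_{m\in I_i}\ell_m\big((\bfA\bff)_m\big)+\frac{\beta}{M}R(\bff),
\end{equation}
where $\ell_m(z):=z-g_m\ln(z+\gamma_m)$, $\beta$ is the penalty weight, and
\[
R(\bff):=\sum_{j=1}^q\sum_{l\in N_j}\frac{(f_j-f_l)^2}{f_j+f_l+\gamma_R|f_j-f_l|+\epsilon_R}
\]
is the relative difference prior (RDP) \cite{Nuyts}. Here $\gamma_R\ge0$, $\epsilon_R>0$, and $N_j$ is the set of neighbors of voxel $j$.

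\subsection{SDP-BSREM Algorithm}

Fix positive weights $p_1,\dots,p_q$. The BSREM preconditioner is the diagonal matrix with entries
\[
S(\bff)_{jj}:=s(f_j)/p_j,\qquad s(x):=\min\{x,U-x\}.
\]
Thus $s(x)$ is the distance from $x\in[0,U]$ to $\{0,U\}$, and $s$ is $1$-Lipschitz. For a fixed $t\in(0,U)$, the map $P_t$ replaces components $\le0$ by $t$, replaces components $\ge U$ by $U-t$, and keeps all others.

Let $\lambda_k>0$ be relaxation parameters and let $\bfalpha^{k,i}\in\bR^q$ be positive vectors. Starting from $\bff^0\in\cB$, iteration $k\ge0$ of SDP-BSREM sets $\bff^{k,0}:=\bff^k$, computes for $i=1,\dots,M$
\begin{equation}\label{eq:alg}
\begin{aligned}
\tilde\bff^{k,i}&:=\bff^{k,i-1}-\lambda_k\bfS^{k,i}(\bff^{k,i-1})\nabla\Phi_i(\bff^{k,i-1}),\\
\bff^{k,i}&:=P_t(\tilde\bff^{k,i}),
\end{aligned}
\end{equation}
with $\bfS^{k,i}:=\diag(\bfalpha^{k,i})\bfS$, and returns $\bff^{k+1}:=\bff^{k,M}$. Since $P_t$ takes values in $\intB=(0,U)^q$, all $\bff^{k,i}$ with $k\ge1$ lie in $\intB$.

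\section{Convergence of SDP-BSREM Algorithm}

Theorem 7 of \cite{Guo} states that $\bff^{k,i}$ converges to the minimizer of $\Phi$ on $\cB$ under six conditions:
\begin{enumerate}[(i).]
\item there is exactly one minimizer $\bff^*$ of $\Phi$ in $\cB$;
\item on $\cB$, the function $\Phi$ is twice differentiable and convex;
\item every $\nabla\Phi_i$ is Lipschitz on $\cB$;
\item $\sum_k\lambda_k=\infty$ and $\sum_k\lambda_k^2<\infty$;
\item as $k\to\infty$, the $M$ sequences $\bfalpha^{k,i}$ tend to a common positive vector $\bfalpha$;
\item $\sum_k\lambda_k(\bfalpha-\bfalpha^{k,i})$ converges for every $i$.
\end{enumerate}
We use only (i), (v), and the following consequences of (ii)--(iv):
\begin{enumerate}[(a).]
\item $\Phi$ is convex and every $\nabla\Phi_i$ is continuous on $\cB$;
\item $\lambda_k\to0$ and $\sum_k\lambda_k=\infty$.
\end{enumerate}
These four conditions are in force in the next two lemmas.

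For ordinary gradient descent one would track $\frac12\|\bff-\bff^*\|_2^2$, whose gradient is $\bff-\bff^*$. We divide this gradient by the limiting preconditioner and integrate. That is, for $\bff\in\intB$ we set
\[
V(\bff):=\sum_{j=1}^q v_j(f_j),\qquad
v_j(x):=\frac{p_j}{\alpha_j}\int_{f^*_j}^{x}\frac{z-f^*_j}{s(z)}\,dz .
\]
The first lemma shows that $V$ measures closeness to $\bff^*$, even when $\bff^*$ is on the boundary.

\begin{lemma}\label{lem:V}
Each $v_j$ is finite and continuously differentiable on $(0,U)$, and $V(\bff)\to0$ as $\bff\to\bff^*$ in $\intB$. Moreover, $V(\bff)\ge c\|\bff-\bff^*\|_2^2$ for a constant $c>0$.
\end{lemma}

\begin{proof}
The integrand is continuous on $(0,U)$. It is also bounded near $f_j^*$, because it equals $1$ there if $f_j^*=0$ and $-1$ if $f_j^*=U$. This proves the first sentence. Since $s\le U/2$, we have $v_j(x)\ge p_j(x-f_j^*)^2/(\alpha_jU)$, which proves the second.
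\end{proof}

The second lemma estimates the change of $V$ in one iteration.

\begin{lemma}\label{lem:step}
We have $\bff^{k,i}-\bff^k\to{\bm0}$ for every $i$, and there are numbers $e_k\to0$ such that for $k\ge1$,
\begin{equation}\label{eq:key}
V(\bff^{k+1})\le V(\bff^k)-\lambda_k\big[\Phi(\bff^k)-\Phi(\bff^*)-e_k\big].
\end{equation}
\end{lemma}

\begin{proof}
By (a) and (v), there is a constant $C$ with $|\alpha_j^{k,i}\partial_j\Phi_i|/p_j\le C$ on $\cB$ for all $k,i,j$. Consider $k\ge1$ so large that $C\lambda_k<1$. Fix $i\in\bN_M$ and $j\in\bN_q$, and write $x:=f_j^{k,i-1}$ and $y:=\tilde f_j^{k,i}$. By \eqref{eq:alg},
\begin{equation}\label{eq:rel}
|y-x|\le C\lambda_k\,s(x)<s(x).
\end{equation}
Hence $y\in(0,U)$, and so $f_j^{k,i}=y$. Adding at most $M$ such steps gives $\|\bff^{k,i}-\bff^k\|_\infty\le MCU\lambda_k\to0$.

By the mean value theorem, $v_j(y)-v_j(x)=v_j'(\xi)(y-x)$ for some $\xi$ between $x$ and $y$. Written out, this is
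\begin{equation}\label{eq:mvt}
\frac{v_j(x)-v_j(y)}{\lambda_k}
=\frac{\alpha_j^{k,i}}{\alpha_j}\,\frac{s(x)}{s(\xi)}\,(\xi-f_j^*)\,\partial_j\Phi_i(\bff^{k,i-1}).
\end{equation}
Let $k\to\infty$. The first ratio on the right tends to $1$ by (v). So does the second, since \eqref{eq:rel} gives
\[
|s(\xi)-s(x)|\le|\xi-x|\le C\lambda_k\,s(x).
\]
By the first paragraph, $\xi-f_j^k\to0$ and, as $\nabla\Phi_i$ is uniformly continuous on $\cB$, also $\partial_j\Phi_i(\bff^{k,i-1})-\partial_j\Phi_i(\bff^k)\to0$. All four factors are bounded, so
\[
\frac{v_j(f_j^{k,i-1})-v_j(f_j^{k,i})}{\lambda_k}=(f_j^k-f_j^*)\,\partial_j\Phi_i(\bff^k)+o(1).
\]
Summing over the finitely many pairs $(i,j)$, we obtain
\[
\frac{V(\bff^k)-V(\bff^{k+1})}{\lambda_k}=\langle\bff^k-\bff^*,\nabla\Phi(\bff^k)\rangle+o(1).
\]
By convexity the inner product is at least $\Phi(\bff^k)-\Phi(\bff^*)$, which gives \eqref{eq:key}.
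\end{proof}

The convergence theorem now follows.

\begin{thm}\label{thm:main}
Suppose that (i), (v), (a) and (b) hold, as they do under (i)--(vi). Then for every $\bff^0\in\cB$ and $i\in\bN_M$, both $\bff^k$ and $\bff^{k,i}$ converge to $\bff^*$.
\end{thm}

\begin{proof}
Write $V_k:=V(\bff^k)$ and fix $\varepsilon>0$. By Lemma \ref{lem:V}, the closure of $\{\bff\in\intB:V(\bff)\ge\varepsilon\}$ is a compact subset of $\cB$ that omits $\bff^*$. By (i), there is thus $\eta>0$ such that $\Phi-\Phi(\bff^*)\ge2\eta$ on this set. Choose $K\ge1$ with $e_k\le\eta$ and $\eta\lambda_k\le\varepsilon$ for all $k\ge K$. For such $k$, \eqref{eq:key} yields
\[
V_{k+1}\le
\begin{cases}
V_k-\eta\lambda_k&\text{if }V_k\ge\varepsilon,\\
V_k+\eta\lambda_k\le2\varepsilon&\text{if }V_k<\varepsilon.
\end{cases}
\]
By induction, for all $n\ge K$,
\[
V_n\le\max\Big\{2\varepsilon,\ V_K-\eta\sum_{k=K}^{n-1}\lambda_k\Big\}.
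\]
By (b), the right side equals $2\varepsilon$ for large $n$. As $\varepsilon$ was arbitrary, $V_k\to0$. Lemma \ref{lem:V} now gives $\bff^k\to\bff^*$, and Lemma \ref{lem:step} gives $\bff^{k,i}\to\bff^*$.
\end{proof}

We turn to the four preconditioners P1, P2, M1 and M2 of \cite{Guo}. With $n:=kM+i$, each has the form $\bfalpha^{k,i}=\omega_n{\bm\nu}^n$, where the positive vectors ${\bm\nu}^n$ are constant from some index on. For P1 and M1,
\[
\omega_n:=1+\frac{\tau_n-1}{\tau_{n+1}},\quad \tau_1:=1,\quad \tau_{n+1}:=\frac{1+\sqrt{1+4\tau_n^2}}{2}.
\]
For P2 and M2,
\[
\omega_n:=\frac{\varrho(n-1)+\delta_2}{n-1+\delta_1},\qquad \varrho,\delta_1,\delta_2>0.
\]
The vectors ${\bm\nu}^n$ may be computed from the iterates. This does no harm, since the proof above concerns a single run of the algorithm. We can thus recover \cite[Theorem 8]{Guo} as well, stating explicitly the nondegeneracy assumptions on which its proof relies.

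\begin{thm}\label{thm:four}
Let $\Phi_i$ be given by \eqref{eq:pet}, with $\beta>0$, $\bfA^\top\bfg\ne{\bm0}$, and a connected neighbor graph. If the relaxation satisfies (b), for instance $\lambda_k=\lambda_0/(ak+1)$ with $\lambda_0,a>0$, then SDP-BSREM with any of P1, P2, M1, M2 converges to the minimizer of $\Phi$ on $\cB$.
\end{thm}

\begin{proof}
Conditions (i) and (a) are verified in the appendix. From $\tau_n+\frac12\le\tau_{n+1}\le\tau_n+1$ we get $\omega_n\to2$ for P1 and M1, while $\omega_n\to\varrho$ for P2 and M2. Hence (v) holds and Theorem \ref{thm:main} applies.
\end{proof}

\section{Comparison with the Original Analysis}

\subsection{Comparison of Proofs}

Theorem 7 of \cite{Guo} rests on five lemmas and a proposition. They establish uniform Lipschitz bounds for the preconditioned gradients, and separate product expansions for voxel values below and above $U/2$. A second-order expansion and a summation then show that $\Phi(\bff^k)$ converges and produce a cluster point. Finally, the sign conditions for optimality are proved by contradiction, using the last times at which the iterates enter a neighborhood of that point to construct a second cluster point.

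None of these steps is needed here. We retain only the observations that the steps become small and that $P_t$ is eventually inactive \cite[Lemmas 2 and 6]{Guo}, both of which are reproved by \eqref{eq:rel}. The reason for the saving is visible in \eqref{eq:key}. The rate of decrease of $\Phi$ is $\langle\nabla\Phi,\diag(\bfalpha)\bfS\nabla\Phi\rangle$, which vanishes at every vertex of $\cB$. The rate of decrease of $V$ is, up to $o(1)$, at least $\Phi-\Phi(\bff^*)$, which vanishes only at $\bff^*$.

\subsection{Comparison of Conditions}

The proof of \cite[Lemma 4(a)]{Guo} uses (vi) in the form $\sum_k\lambda_k\max_i\|\bfalpha-\bfalpha^{k,i}\|_\infty<\infty$. This is stronger than (vi) as stated, as the choice
\[
\lambda_k=\frac1{k+1},\qquad \alpha_j^{k,i}=1+\frac{(-1)^k}{\ln(k+3)}
\]
shows. Theorem \ref{thm:main} covers both readings, since it does not use (vi). It also allows slowly decaying relaxation, such as $\lambda_k=(k+1)^{-1/2}$, and preconditioners that converge arbitrarily slowly.

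The requirement in (v) that the limit be common to all subsets cannot be dropped. Take $q=1$, $U=3$, $M=2$, $\Phi_i(x)=(x-i)^2/2$ and $\alpha^{k,i}=i$. The iterates coincide with those for the pair $\Phi_1,2\Phi_2$ with unit factors. By Theorem \ref{thm:main} they converge to $5/3$, whereas $\Phi$ is minimized at $3/2$.

\section{Conclusion}

We have proved the global convergence of SDP-BSREM by following a Bregman distance to the minimizer. The single identity \eqref{eq:mvt} accounts for the subsets, the changing preconditioners and the boundary of the feasible set. For a convex objective with a unique minimizer and continuous subset gradients, it suffices that the relaxation parameters vanish with divergent sum and that the scaling vectors have a common positive limit. Taking all scaling factors equal to one gives the same conclusion for the modified BSREM iteration.

\appendix

This appendix is used only in Theorem \ref{thm:four}. The properties below were obtained in \cite[Appendix A]{Guo} from the Hessian of $\Phi$. We derive them from the standard convexity of perspective functions.

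\begin{prop}
Under the assumptions of Theorem \ref{thm:four}, conditions (i) and (a) hold.
\end{prop}

\begin{proof}
The function $\varphi(r):=r^2/(1+\gamma_R|r|)$ is twice continuously differentiable, with $\varphi''(r)=2/(1+\gamma_R|r|)^3>0$. Each term of $R$ equals $w\varphi(d/w)$, where $d:=f_j-f_l$ and $w:=f_j+f_l+\epsilon_R>0$ are affine in $\bff$. Since also $\gamma_m>0$, every $\nabla\Phi_i$ is continuous on $\cB$. For $w,w'>0$, Jensen's inequality gives
\[
(w+w')\,\varphi\Big(\frac{d+d'}{w+w'}\Big)\le w\,\varphi\Big(\frac dw\Big)+w'\varphi\Big(\frac{d'}{w'}\Big),
\]
with equality only if $d/w=d'/w'$. Each term of $R$ is therefore midpoint convex and, being continuous, convex. The functions $\ell_m$ are convex too, so (a) holds.

A minimizer exists by compactness. If $\bff$ and $\bff'$ are both minimizers, every term of $\Phi$ satisfies its midpoint inequality for $\bff,\bff'$ with equality. Put $u_j:=f_j+\epsilon_R/2$ and $u_j':=f_j'+\epsilon_R/2$, so that $d/w=(u_j-u_l)/(u_j+u_l)$. As $\beta>0$, we get $u_j/u_l=u_j'/u_l'$ for all $l\in N_j$, and connectedness gives $\bfu'=\kappa\bfu$ for a scalar $\kappa$. Since $\bfA^\top\bfg\ne{\bm0}$, some index $m$ has $g_m>0$ and $(\bfA\bfu)_m>0$. For this $m$ the function $\ell_m$ is strictly convex, so
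\[
0=\big(\bfA(\bff'-\bff)\big)_m=(\kappa-1)(\bfA\bfu)_m .
\]
Thus $\kappa=1$ and $\bff'=\bff$, which proves (i).
\end{proof}

\end{document}
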